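# Theory Discovery, Retraction, and the Hypothesis Language

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper classifies the problem of discovering the complete true theory in the limit, for every hypothesis language given by a finite, constant-free vocabulary and a set of quantifier prefixes. Each language is placed under all four of Kelly's (1988) criteria of success. It is also placed under a further measure: how many more retractions a hypothesis suffers when settled as part of a theory than when settled alone. Exactly five levels of difficulty occur. In a solvable language, the extra retractions can be eliminated unless there are both a function symbol and a universal quantifier. If there are both, the extra retractions are unbounded, although they can be made to grow arbitrarily slowly. If there is also a predicate, a successful investigator that never contradicts its data must retract some true hypotheses exponentially often in their term depth.

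## 1. Introduction

A learning system pays for every enlargement of its hypothesis language. Kelly (1988), drawing on work with Glymour (Kelly and Glymour 1989), measured the price by four criteria of success. His twelve propositions sort languages by maximum arity, identity, and quantifier alternation, and they leave two questions open.

This paper strengthens that classification in two directions, for finite vocabularies without constants. First, it decides all four criteria for every vocabulary and every set of prefixes. The boundary of effective discovery turns out to depend on the number of quantifiers and the number of function symbols, neither of which Kelly's scheme records. His two questions are particular entries in the result. Second, it determines when a whole theory can be discovered with no more retractions than its sentences require one at a time. This separates languages that the four criteria treat alike, and the separation applies to uncomputable investigators too.

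Earlier work supplies several ingredients. The data model is from Osherson and Weinstein (1986), and Osherson, Stob and Weinstein (1991) treat effective inquiry into a single sentence. The counting of mind changes on a single question goes back to Putnam (1965); see also Kelly (1996) and Martin and Sharma (2005). Fokina and Lempp (2025) bound mind changes in learning isomorphism types. Arbitrarily slow growth of mind changes appears in language learning in Jain and Kinber (2012), and Wiehagen and Zeugmann (1995) show that consistency can cost computation time. Our concern is the different cost of answering many questions with one deductively closed conjecture. The uncomputability argument below is related to Jeroslow's (1975) incompleteness theorem for trial-and-error theories, and it uses encodings of the kind familiar from the classical decision problem (Gurevich 1976; Börger, Grädel and Gurevich 1997).

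An informal account comes first. The definitions follow, and then the theorems with their proofs.

## 2. Two Obstacles to Success

An investigator concerned with one universal law has an easy task. It accepts the law until a counterexample appears. This policy is computable and retracts at most once.

Now make the investigator responsible for all laws, and for the consequences of whatever it accepts. Two unrefuted laws may jointly entail something already refuted, and such clashes may be impossible to rule out mechanically. That is the first obstacle. A true law may also be accepted because it follows from a false one, and be lost when the false one falls. If this can happen repeatedly, there is a second obstacle, which no computing power removes.

Without function symbols, the objects fully examined so far form a possible world. Conjecturing the theory of that world avoids both obstacles. With function symbols, the examined objects may point to others not yet examined. We shall see that the second obstacle then always arises for universal laws, whereas the first arises only in certain languages.

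## 3. A Mathematical Framework

A *vocabulary* $V$ is a finite set of predicates and function symbols of positive arity, with or without identity. Identity is not counted as a predicate, and we assume that $V$ has a predicate or identity. The letters $P,R$ denote a unary and a binary predicate. The letters $f,g$ denote unary function symbols, and $F$ a binary one.

A *prefix set* $\Pi$ is a set of words over $\{\forall,\exists\}$ that contains a nonempty word and is closed under deleting letters. Closure loses nothing, since vacuous quantifiers may be added to any sentence. By Higman's lemma it makes $\Pi$ decidable. The *hypothesis language* $L=L(V,\Pi)$ consists of the prenex $V$-sentences with prefix in $\Pi$. Sentences are written over a finite alphabet, and $|s|$ is the length of $s$. The *depth* of $s$ is its greatest nesting of function symbols.

A *world* is a countable $V$-structure. A *presentation* $e$ of a world $M$ lists exactly the literals true under some assignment of the variables $x_0,x_1,\dots$ onto $M$. Its first $n$ entries are $e_n$. Any finite data satisfiable in $M$ extend to a presentation of $M$.

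An *investigator* $\phi$ maps finite data to decidable subsets of $L$, given by indices. It is *effective* if it is computable, and *$X$-effective* if it is computable from the oracle $X$. Its *verdict* on $s$ at stage $n$ is correct if $\phi(e_n)\models s$ holds just when $M\models s$.

- $\phi$ is an *AE solution* if, on every presentation of every world, each $s\in L$ receives the correct verdict at all but finitely many stages.
- $\phi$ is an *EA solution* if, on every presentation of every world, at all but finitely many stages every $s\in L$ receives the correct verdict.

These notions and their effective versions are Kelly's four criteria.

The investigator *retracts* $s$ when $\phi(e_n)\models s$ but $\phi(e_{n+1})\not\models s$. Let $\operatorname{ret}_\phi(s)$ be the supremum, over all presentations, of the number of such retractions. Let $\operatorname{ret}(s)$ be the least value of $\operatorname{ret}_\psi(s)$ among all investigators $\psi$ that always converge to the correct verdict on the one sentence $s$.

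- The *excess* of $\phi$ on $s$ is $\operatorname{ret}_\phi(s)-\operatorname{ret}(s)$.
- $\phi$ is *consistent* if $\phi(e_n)$ and $e_n$ are always jointly satisfiable.

Data *verify* an existential sentence if, for some variables as witnesses, they decide all the atoms of its matrix and make the matrix true. An existential sentence is true just when it is eventually verified. Hence $\operatorname{ret}(s)$ is finite for Boolean combinations of existential sentences, and is at most 1 for universal sentences.

Four syntactic conditions govern the classification.

- $\Pi$ is *mixed* if it contains $\forall\exists$ or $\exists\forall$.
- $V$ is *monadic* if all its predicates and function symbols are unary.
- $V$ is *tame* if it is monadic and does not have both identity and a function symbol.
- $L$ is *hard* if $\forall\in\Pi$, $V$ has a function symbol, and at least one of the following holds:
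  1. $V$ has identity, and has either two function symbols or a non-unary one;
  2. $V$ is not monadic, and $\Pi$ contains a word of length two.

We use two groups of published facts (see Börger, Grädel and Gurevich 1997).

**Fact A.** If $V$ is monadic without identity, every sentence can be effectively rewritten as a Boolean combination of sentences $\exists x\,\psi(x)$ with $\psi$ quantifier-free. If $V$ is monadic with identity but without function symbols, every sentence is equivalent to a Boolean combination of existential sentences.

**Fact B.** Satisfiability is decidable for:

1. monadic sentences without identity (Löb, Gurevich);
2. monadic sentences with identity and one function symbol (Rabin);
3. sentences with prefix $\exists^*\forall\exists^*$ and no identity, in any vocabulary (Gurevich, Maslov and Orevkov);
4. sentences with prefix $\exists^*\forall\exists^*$, identity, arbitrary predicates, and one unary function symbol (Shelah).

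Satisfiability of arbitrary sentences is decidable from the halting set $H$.

## 4. Theorems

**Theorem 1.** *$L(V,\Pi)$ is AE solvable if and only if $\Pi$ is unmixed or $V$ is tame. Suppose it is AE solvable.*

*(a) It is EA solvable if and only if it is effectively EA solvable. This happens exactly when $V$ has no function symbols and either $\Pi$ is finite or $V$ is monadic without identity.*

*(b) It is effectively AE solvable if and only if it is not hard. If it is hard, it has an $X$-effective AE solution exactly when $X$ computes $H$.*

*(c) If $V$ has no function symbols, or $\forall\notin\Pi$, some effective AE solution has excess zero on every hypothesis.*

*(d) Otherwise every AE solution has unbounded excess. But for every computable, nondecreasing, unbounded $\gamma:\mathbb N\to\mathbb N$, some AE solution has excess at most $\gamma(|s|)$ on every $s$. It can be taken effective if $L$ is not hard, and $H$-effective if $L$ is hard.*

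Thus every language lies on exactly one of five levels:

- **I:** effectively EA solvable, with zero excess.
- **II:** not EA solvable, but effectively AE solvable with zero excess.
- **III:** effectively AE solvable, but only with unbounded excess.
- **IV:** AE solvable, but only with unbounded excess and the power of $H$.
- **V:** not AE solvable.

The table gives examples. Each column names prefixes that generate $\Pi$ under deletion.

| Vocabulary | $\exists^*$ | $\forall$ | $\forall\forall$ | $\forall,\ \exists\exists$ | $\forall^*$ | all |
|---|---|---|---|---|---|---|
| $P$ | I | I | I | I | I | I |
| $P,=$ | II | I | I | I | II | II |
| $R$ | II | I | I | I | II | V |
| $P,f,g$ | II | III | III | III | III | III |
| $P,f,=$ | II | III | III | III | III | V |
| $R,f$ (with or without $=$) | II | III | IV | IV | IV | V |
| $P,F$ | II | III | IV | IV | IV | V |
| $f,g,=$ or $F,=$ | II | IV | IV | IV | IV | V |

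In particular, Kelly's first question, whether all universal languages are effectively AE solvable, has a negative answer. His second, the same question for monadic languages without identity, has a positive answer for the vocabularies considered here.

The slow growth in (d) is achieved by an investigator that sometimes keeps a refuted theory. Forbidding this is expensive.

**Theorem 2.** *If $V$ has a predicate and a function symbol and $\forall\in\Pi$, every consistent AE solution retracts some hypothesis of depth at most $d$ at least $2^{\Omega(d)}$ times. For $V=\{P,f\}$ with a single universal quantifier, the optimal worst-case number is $2^{\Theta(d)}$.*

The theorems follow from eight propositions.

### Positive Results

**Prop 1.** $L$ has an effective AE solution with zero excess if $\forall\notin\Pi$. The same holds if $V$ has no function symbols and either $\Pi$ is unmixed or $V$ is tame.

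**Prop 2.** Suppose $V$ has a function symbol, $\forall\in\Pi$, and either $\Pi$ is unmixed or $V$ is tame. For each $\gamma$ as in Theorem 1, $L$ has an $H$-effective AE solution with excess at most $\gamma(|s|)$. It is effective if $L$ is not hard.

**Prop 3.** For $V=\{P,f\}$ with a single universal quantifier, some effective consistent AE solution retracts each hypothesis of depth $d$ fewer than $2^{d+3}$ times.

### Negative Results

**Prop 4.** If $\Pi$ is mixed and $V$ is not tame, $L$ is not AE solvable.

**Prop 5.** $L$ is not EA solvable if $V$ has a function symbol. Nor is it if $\Pi$ is infinite and $V$ has identity or a non-unary predicate.

**Prop 6.** If $L$ is hard and has an $X$-effective AE solution, then $X$ computes $H$.

**Prop 7.** Suppose $V$ has a function symbol and $\forall\in\Pi$. For every AE solution and every $m$, some true hypothesis $\forall x\,\psi(x)$ is retracted at least $m$ times on a presentation of a finite world.

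**Prop 8.** Suppose $V$ has a predicate and a function symbol, and $\forall\in\Pi$. For every consistent AE solution and every $k\ge1$, some true hypothesis $\forall x\,\psi(x)$ with $2k+6$ atoms and depth $4k+8$ is retracted at least $2^k-1$ times on some presentation.

Propositions 1, 2 and 4 give the first assertion of Theorem 1. In the positive case of (a), $L$ has finitely many sentences up to equivalence, so the solution of Proposition 1 is an EA solution. Proposition 5 covers the remaining cases of (a). Parts (b) through (d) follow from Propositions 1, 2, 6 and 7. Theorem 2 follows from Propositions 3 and 8.

### Proofs of the positive results

Retractions on a single sentence are forced by chains of worlds.

**Lemma 1.** *If $s$ passes from true to false $k$ times along a chain of substructures $A_1\subseteq\dots\subseteq A_n$, then $\operatorname{ret}(s)\ge k$.*

*Proof.* Take any investigator that always converges correctly on $s$. Present $A_1$ until its verdict is correct for $A_1$. The data are satisfiable in $A_2$, so continue with a presentation of $A_2$ until the verdict is correct for $A_2$, and so on. ∎

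We write $A\sqcup B$ for disjoint union. On tuples that meet both parts, predicates are false and functions return their first argument. Both parts are then substructures.

**Proof of Proposition 1.** If $\forall\notin\Pi$, use Kelly's method: at stage $n$, conjecture the verified sentences among the first $n$ in $L$. These conjectures are true, increase, and eventually include each true hypothesis. Nothing is retracted.

Suppose instead that there are no function symbols. There are finitely many atoms in $x_0,\dots,x_k$. Once the data decide them all, they describe a finite structure $M_k$ on these variables, which are identified as the data dictate if identity is present. Conjecture the $L$-theory of $M_k$ for the greatest such $k$, and conjecture $\emptyset$ before there is one. A hypothesis is then entailed exactly when it is true in $M_k$.

A true existential sentence holds in all large $M_k$, and a false one holds in none. Every hypothesis is a Boolean combination of existential sentences, either because $\Pi$ is unmixed or by Fact A. So the verdicts converge correctly. The $M_k$ form a chain, so by Lemma 1 the excess is zero. ∎

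**Proof of Proposition 2.** Write each hypothesis as a Boolean combination of *basic* existential sentences. If $V$ is monadic without identity, use the one-variable sentences of Fact A. Otherwise $\Pi$ is unmixed, and each hypothesis is itself a basic sentence or the negation of one.

Let $L_k=\{s\in L:\gamma(|s|)\le k\}$. This set is finite and can be computed from $k$. Let $E_k$ be the set of basic sentences used for its members. The current *$k$-pattern* is the conjunction of the verified members of $E_k$ and the negations of the others.

The investigator begins with the conjecture $\emptyset$ and works in phases $k=0,1,\dots$. At each stage of phase $k$, it tests whether the current $k$-pattern is satisfiable. If not, it repeats its previous conjecture. If so, it announces the set $T_k$ of members of $L_k$ that the pattern makes true, and passes to phase $k+1$.

Every phase ends, because the $k$-pattern is eventually true in the world. Choose a countable model $A_k$ of the pattern on which $T_k$ was announced. Since $A_k\models T_k$,

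$$T_k\models s\iff A_k\models s\qquad(s\in L_k).$$

The basic sentences of a given $s$ are eventually all marked correctly. All sufficiently late announcements therefore give the correct verdict on $s$.

To bound the excess, let $j=\gamma(|s|)$. Passing from $\emptyset$ to $T_0$ retracts nothing, and passing from $T_0$ to $T_j$ retracts $s$ at most $j$ times. We show that at most $\operatorname{ret}(s)$ retractions follow.

Suppose first that $V$ is monadic without identity, and put $B_k=A_j\sqcup\dots\sqcup A_k$. A one-variable existential sentence holds in $B_k$ just when it holds in some part. Verified sentences stay verified, so each basic sentence of $s$ has the same truth value in $B_k$ as in $A_k$. Hence so does $s$, and Lemma 1 applies to the chain of the $B_k$.

In the other case, an existential $s$ is not retracted after $T_j$, and a universal $s$ is retracted at most once. If that happens, $s$ is true in some $A_k$ and false in $A_k\sqcup A_{k+1}$. Lemma 1 then gives $\operatorname{ret}(s)\ge1$.

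The only possibly uncomputable step is the satisfiability test, and $H$ decides it. Suppose $L$ is not hard. Then $V$ either lacks identity or has just one function symbol, which is unary. If $V$ is monadic, Fact B(1) or B(2) decides the test. If not, $\Pi$ has no word of length two. Every pattern is then equivalent to an $\exists^*\forall$ sentence, and Fact B(3) or B(4) applies. ∎

**Proof of Proposition 3.** We adapt the method of Kelly's Proposition 6. For a nonempty binary word $w$, let $u_w$ say that there is no $x$ for which the truth values of $P(x),P(fx),P(f^2x),\dots$ begin with $w$. Call $w$ *seen* if the data verify $\neg u_w$. Let $U_j$ consist of the $u_w$ with $w$ unseen and $|w|\le j$.

At stage $n$, conjecture $U_j$ for the greatest $j\le n$ such that $U_j$ is consistent with the data. This is effective by Fact B(1).

A hypothesis $s$ of depth $d$ is equivalent to a conjunction of sentences $u_w$ with $|w|=d+1$. Eventually $U_{d+1}$ is true and included in every conjecture, so a true $s$ is entailed from then on. A false $s$ is eventually refuted by the data, after which no consistent conjecture entails it.

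Divide the stages into fewer than $2^{d+2}$ intervals, on each of which the set of seen words of length at most $d+1$ is constant. Fix an interval. If one of the words of $s$ is seen, $s$ is never entailed there. Otherwise $U_{d+1}\models s$, and entailment of $s$ depends monotonically on $\min(n,c_n)$, where $c_n$ is the greatest $j\le d+1$ with $U_j$ consistent with the data. Within the interval $c_n$ cannot increase, so $\min(n,c_n)$ never rises after it has fallen. There is thus at most one retraction inside each interval, and at most one at its end. ∎

### Proofs of the negative results

It suffices to work in small vocabularies. A symbol can stand in for one of lower arity by repeating its last argument. Expand a structure for the small vocabulary to $V$ by letting the stand-ins ignore their surplus arguments, making unused predicates empty, and making unused functions first projections. This preserves substructures and computability. It also reduces every $V$-literal, uniformly, to a truth value or a literal of the small vocabulary, possibly an identity literal. Conversely, each $V$-structure defines a small structure, so entailments carry over. All the arguments below allow identity literals in the data, and disjoint unions are formed before expansion.

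Propositions 4 and 5 put the arguments of Kelly (1988) and Gold (1967) into the exact form we need. A *position* in a world $A$ is a finite data sequence together with a finite assignment into $A$ that satisfies it.

**Lemma 2.** *Suppose every position in $A$ extends to a position in $A$ with longer data on which $\phi$ has a given property. Then $\phi$ has that property infinitely often on some presentation of $A$.*

*Proof.* Alternate such extensions with bookkeeping steps. Each bookkeeping step extends the assignment to cover the next variable, the next element of $A$, and the variables of the next atom. It then appends that atom or its negation, whichever is true. ∎

**Proof of Proposition 4.** A vocabulary that is not tame supplies $\{f,=\}$, $\{R\}$ or $\{P,F\}$. Let $A$ be $\mathbb Z$ with successor, and let $B$ be $A$ together with a disjoint copy of $\mathbb N$ with successor. We choose a formula $\rho(x,y)$ expressing that $x$ is the successor of $y$.

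- For $\{f,=\}$, let $f$ be successor and let $\rho$ be $x=f(y)$.
- For $\{R\}$, let $R$ be this relation and let $\rho$ be $R(x,y)$.
- For $\{P,F\}$, multiply each domain by $\{0,1\}$, and let $P$ hold when the second coordinate is 1. Let $F((a,i),(b,j))$ be $(a,1)$ if $a$ is the successor of $b$, and $(a,0)$ otherwise. Let $\rho$ be $P(F(x,y))$.

The sentence $\forall x\exists y\,\rho$ is true in $A$ and false in $B$. Either it or the prenex form of its negation belongs to $L$. Call that hypothesis $t$.

Suppose $\phi$ is an AE solution. Extend any position in $A$ along a presentation of $B$ until $\phi$ gives the verdict on $t$ that is correct for $B$. Now move the finitely many relevant points of the copy of $\mathbb N$ into $\mathbb Z$, by one sufficiently large translation. This preserves the data and fixes the values already in $A$. We obtain a position in $A$ at which $\phi$ is wrong about $t$. By Lemma 2, $\phi$ fails on $A$. ∎

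The next proof, and that of Proposition 7, use cycles. If $V$ has a function symbol, it supplies $\{f,=\}$ or $\{P,f\}$. Let $C_k$ be an $f$-cycle of length $k$, with $P$ true at exactly one point. Let $Z$ be $\mathbb N$ with successor and with $P$ empty. Define a quantifier-free formula $\theta_k(x)$ as follows.

- With identity, it says that $k$ is the least positive number with $f^kx=x$.
- With $P$, it says that in the sequence $x,fx,f^2x,\dots$, the first entry satisfying $P$ is among the first $k$ entries, and the next comes exactly $k$ steps later.

In every structure the $\theta_k$ are pairwise incompatible. All points of $C_k$ satisfy $\theta_k$, and no point of $Z$ satisfies any of them. Finite data satisfiable in $D\sqcup Z$ are satisfiable in $D\sqcup C_k$ for all large $k$, since the relevant part of $Z$ fits into a long cycle away from its marked point.

**Proof of Proposition 5.** We find a chain $A_1\subseteq A_2\subseteq\cdots$ with union $A$ such that each $A_k$ differs from $A$ on some hypothesis.

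With a function symbol, take $A_k=C_1\sqcup\dots\sqcup C_k$, and use $\exists x\,\theta_{k+1}$ or its negation. If $\Pi$ is infinite, it includes $\exists^*$ or $\forall^*$. With identity, take $A_k$ to have $k$ elements, and use "there are at least $k+1$ elements" or its negation. With $R$, do the same with $R$ interpreted as inequality.

Any position in $A$ lies in some $A_k$. Extend it along a presentation of $A_k$ until a supposed EA solution has all its verdicts correct for $A_k$. One of them is then wrong for $A$. By Lemma 2 this happens infinitely often on a presentation of $A$, a contradiction. ∎

**Proof of Proposition 6.** By Proposition 4, $\Pi$ is unmixed. We may therefore assume one of two cases:

- the vocabulary is $\{f,g,=\}$ or $\{F,=\}$, and $\forall\in\Pi$;
- the vocabulary is $\{R,f\}$ or $\{P,F\}$, and $\Pi$ contains $\forall$ and one of $\forall\forall$, $\exists\exists$.

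In each vocabulary we shall construct a computable world $M$, sentences $u,v$, and a computable sequence of sentences $s_i$ such that:

$$M\models u\wedge v;\qquad i\notin H\Rightarrow M\models s_i;\qquad i\in H\Rightarrow u\wedge v\wedge s_i\text{ is unsatisfiable.}\tag{$*$}$$

Here $v$ has prefix $\exists$, and $s_i$ has prefix $\forall$. The prefix of $u$ is $\forall$ in the first case and $\forall\forall$ in the second.

This suffices. If $u\in L$, put $a=u$ and $b=\neg v$. Otherwise put $a=v$ and $b=\neg u$. In prenex form, $a$ is a true hypothesis and $b$ a false one, and $a\wedge s_i\models b$ for $i\in H$. Run the solution on a computable presentation of $M$, obtaining conjectures $T_n$. Choose $n_0$ such that $T_n\models a$ and $T_n\not\models b$ for all $n\ge n_0$. Then

$$i\notin H\iff T_n\models s_i\text{ for some }n\ge n_0.$$

The right side is recursively enumerable in $X$. Since $H$ is recursively enumerable, $X$ computes $H$.

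*A machine.* Fix a one-tape Turing machine that runs forever and enumerates $H$, with the following conventions. A scanned symbol together with the state counts as one letter, so a configuration is an infinite word. Cell 0 holds a marker $\triangleright$, which is never scanned and appears nowhere else. The first configuration is $\triangleright\iota\beta\beta\cdots$, where $\beta$ is the unscanned blank. The machine overwrites every blank it scans, so $\beta$ is always followed by $\beta$. Using a state reserved for announcements, arrange that some configuration begins with $w_i=\triangleright{\star}\,\mathtt a^i\mathtt b$ exactly when $i\in H$. The letter in cell $p+1$ at time $t+1$ is a function $\delta$ of the letters in cells $p,p+1,p+2$ at time $t$.

*An array.* Number the letters $1,\dots,q$, and put $m=q+2$. For $Y\subseteq\mathbb N^2$, say that the letter $c$ *occurs at* $(x,y)$ if $Y$ contains $(x,y)$, $(x+1,y)$ and $(x,y+c)$. A word $c_0c_1\cdots c_l$ occurs at $(x,y)$ if each $c_j$ occurs at $(x,y+mj)$.

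Let $G$ be the least set in which, for all $t$ and $p$, the letter in cell $p$ at time $t$ occurs at $(mt,m(t+p))$. The set $G$ is computable, and it has no other occurrences of letters. Indeed, $(x,y)$ and $(x+1,y)$ both belong to $G$ only at the specified positions, and there exactly one $c\in\{1,\dots,q\}$ has $(x,y+c)\in G$. Consequently $G$ obeys these rules at every $(x,y)$:

1. If $\triangleright$ occurs at $(x,y)$, it occurs at $(x+m,y+m)$.
2. If $\beta$ occurs at $(x,y)$, it occurs at $(x,y+m)$.
3. If $c_0c_1c_2$ occurs at $(x,y)$, then $\delta(c_0,c_1,c_2)$ occurs at $(x+m,y+2m)$.

The word $\triangleright\iota\beta$ occurs in $G$ at the origin, and for $i\notin H$ the word $w_i$ occurs nowhere.

Conversely, let $Y$ obey the rules and have $\triangleright\iota\beta$ at the origin. Rule 2 supplies the whole first configuration. Rules 1 and 3 supply each later one from its predecessor. So $G\subseteq Y$, and for $i\in H$ the word $w_i$ occurs in $Y$ at a diagonal point.

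Let $\rho$ be the condition that the rules hold at $(x,y)$. Let $W$ and $W_i$ be the conditions that $\triangleright\iota\beta$ and $w_i$ occur there. Each is a Boolean combination of statements "$(x+j,y+k)\in Y$".

*The vocabulary $\{R,f\}$.* Write that statement as $R(f^jx,f^ky)$, and put

$$u=\forall x\forall y\,\rho(x,y),\qquad v=\exists x\,W(x,x),\qquad s_i=\forall x\,\neg W_i(x,x).$$

Let $M$ be $\mathbb N$ with successor and with $R=G$. The first two parts of $(*)$ are immediate. In any model of $u\wedge v$, take a witness $c$ for $v$. The set $Y=\{(j,k):R(f^jc,f^kc)\}$ obeys the rules and has the initial word at the origin. For $i\in H$, some $f^nc$ therefore falsifies $s_i$.

*The vocabulary $\{P,F\}$.* In the same sentences, replace $f(x)$ by $F(x,x)$ and $R(x,y)$ by $P(F(x,y))$. Take the domain $\mathbb N\times\{0,1\}$, let $P=\mathbb N\times\{1\}$, and set
$$F((j,a),(k,b))=(j+1,\chi_G(j,k)),$$
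where $\chi_G$ is the characteristic function of $G$. On first coordinates, the defined $f$ and $R$ are successor and $G$. So the truth values are as before, and substitution preserves unsatisfiability.

*The vocabulary $\{f,g,=\}$.* Begin with three unary functions on $\mathbb N^2$. Let $h_1,h_2$ increment the two coordinates. Let $h_3(z)=z$ for $z\in G$, and $h_3(z)=h_1(z)$ otherwise. Write the membership statement as $h_3(h_1^jh_2^kz)=h_1^jh_2^kz$, and put

$$u=\forall z\,(h_1h_2z=h_2h_1z\wedge\rho(z)),\qquad v=\exists z\,W(z),\qquad s_i=\forall z\,\neg W_i(z).$$

Given a witness $c$ for $v$ in any model of $u$, let $Y$ consist of the $(j,k)$ such that $h_3$ fixes $h_1^jh_2^kc$. Since $h_1$ and $h_2$ commute, $Y$ obeys the rules, and $(*)$ follows as before.

Now replace $z$ by $g(z)$ in each matrix, and replace each $h_r$ by $gf^r$. In any structure, the translated sentence says that the original holds on the range of $g$, with the operations $gf^r$. So unsatisfiability is preserved. For $M$, take $\mathbb N^2\times\mathbb Z_4$ with
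$$f(z,r)=(z,r+1),\qquad g(z,r)=(h_r(z),0),$$
where $h_0$ is the identity map. The structure on the range of $g$ is a copy of the original one.

*The vocabulary $\{F,=\}$.* In the last world, let $F(x,y)$ be $f(x)$ if $y=x$, and $g(x)$ otherwise. Since $f$ has no fixed point, $f(x)=F(x,x)$ and $g(x)=F(x,F(x,x))$. Substitute these terms. ∎

The languages with prefixes $\forall$ and $\exists\exists$ deserve notice. Over $\{R,f\}$, each prefix alone gives an effectively solvable language, and satisfiability of finite sets of hypotheses from their union is decidable by Fact B(3). The union nevertheless requires $H$.

**Proof of Proposition 7.** Let $\phi$ be an AE solution. For a finite nonempty set $S$ of positive integers, put

$$u_S=\forall x\bigvee_{k\in S}\theta_k(x),\qquad D_S=\bigsqcup_{k\in S}C_k.$$

Then $u_S$ is true in $D_S$ and false in $D_S\sqcup Z$. Start with $S_1=\{1\}$ and empty data. Round $j$ begins with data satisfiable in $D_{S_j}$, and has three steps.

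1. Continue along a presentation of $D_{S_j}$ until the conjecture entails $u_{S_j}$. Call the data $\sigma_j$.
2. Continue along a presentation of $D_{S_j}\sqcup Z$ until the conjecture does not entail $u_{S_j}$. Call the data $\tau_j$. Choose a model $N_j$ of $\phi(\tau_j)$ and an element $b_j\in N_j$ that satisfies no $\theta_k$ with $k\in S_j$.
3. Choose $k\notin S_j$ so large that $\tau_j$ is satisfiable in $D_{S_j}\sqcup C_k$ and none of $b_1,\dots,b_j$ satisfies $\theta_k$. This is possible because each of them satisfies at most one of the formulas $\theta_k$. Put $S_{j+1}=S_j\cup\{k\}$.

After $m$ rounds, let $S=S_{m+1}$, and complete the data to a presentation of the finite world $D_S$, where $u_S$ is true.

For each $j\le m$ we have $u_{S_j}\models u_S$, so $\phi(\sigma_j)\models u_S$. But $b_j$ satisfies no $\theta_k$ with $k\in S$: those in $S_j$ were excluded in step 2, and later ones in step 3. Thus $N_j$ shows that $\phi(\tau_j)\not\models u_S$. The hypothesis $u_S$ is retracted in every round. ∎

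**Proof of Proposition 8.** Work in $\{P,f\}$. A *string* is a copy of $\mathbb N$ with successor, in which $P$ spells an infinite binary sequence. For a *label* $i=i_1\cdots i_k\in\{0,1\}^k$ and a *bit* $b$, the corresponding *block* is

$$110\;i_10\;i_20\cdots i_k0\;b\,0.$$

Its length is $\ell=2k+5$. In a concatenation of blocks followed by zeros, 11 appears only at the beginnings of blocks. Let $s_i$ say:

> For all $x$, if the values of $P(x),\dots,P(f^{\ell-1}x)$ spell the block with label $i$ and bit 1, then $P(f^{2\ell-2}x)$.

The consequent says that the next block also has bit 1. This sentence has $2k+6$ atoms and depth $4k+8$.

Let $B$ be a nonempty set of labels. A *test for $B$* is a finite sequence of literals in one fresh variable. It describes $|B|+1$ consecutive blocks, of which the first $|B|$ carry the labels of $B$, once each, and the last carries any label. It says that the first bit is 1 and the last is 0, and leaves the intermediate bits unspecified. A test has two properties.

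- It is inconsistent with $\{s_i:i\in B\}$, since these sentences propagate the bit 1 to the last block.
- For any $i\in B$, it is satisfied in a string where $s_i$ fails and every other $s_{i'}$ holds. Use bit 1 up to and including the first block labelled $i$, use bit 0 afterwards, and end the string with zeros.

Let $\phi$ be a consistent AE solution. We maintain a set $S$ of surviving labels and a finite disjoint union $D$ of strings. The data will be satisfiable in $D$, and $s_i$ will hold in $D$ for all $i\in S$. Initially $S$ contains every label and $D$ is the all-zero string.

To begin a round, continue along a presentation of $D$ until the conjecture entails every $s_i$ with $i\in S$. Put $B=S$. Append a test for $B$, and then remove from $B$ each label whose sentence the new conjecture does not entail. The data remain satisfiable, by adding a new string for each test, so consistency forces at least one removal. Repeat until $B$ is empty. By then every $s_i$ with $i\in S$ has been retracted during the round.

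Choose a label $i$ from the last nonempty $B$. It belongs to every set tested in this round. For each test, adjoin to $D$ a string satisfying it in which only $s_i$ fails. Remove $i$ from $S$. This restores the conditions on $S$ and $D$, with just one label lost.

After $2^k-1$ rounds, one label survives. Complete the data to a presentation of $D$. The surviving sentence is true there and has been retracted in every round. ∎

## 5. Conclusion

For finite, constant-free vocabularies, the quantifier prefixes and the available symbols determine in a simple way whether a theory can be discovered, whether a machine can discover it, and whether discovery costs extra retractions. The two obstacles have different boundaries. One unary function symbol and one universal quantifier already force unbounded excess, while the need for the halting set begins only at six minimal combinations of vocabulary and prefixes.

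The results also bear on the design of learning systems. Even with just $P$, $f$ and one universal quantifier, immediately abandoning every theory that conflicts with the data costs exponentially many retractions in the depth of a hypothesis. An investigator willing to wait can keep the number below one plus any prescribed computable, nondecreasing, unbounded function of its length.

The analysis assumes complete and accurate data and no background knowledge. It does not cover constants or infinite vocabularies. Nor does it determine the retraction cost of consistent inquiry for every language.

## References

Börger, E., Grädel, E. and Gurevich, Y. (1997). *The Classical Decision Problem*. Berlin: Springer.

Fokina, E. and Lempp, S. (2025). Syntactic Characterization of Learnability of Structures with Mind Changes. *Information and Computation* 307, 105381.

Gold, E. M. (1967). Language Identification in the Limit. *Information and Control* 10, 447–474.

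Gurevich, Y. (1976). The Decision Problem for Standard Classes. *Journal of Symbolic Logic* 41, 460–464.

Jain, S. and Kinber, E. (2012). Mind Change Speed-up for Learning Languages from Positive Data. In *Proceedings of STACS 2012*.

Jeroslow, R. G. (1975). Experimental Logics and $\Delta^0_2$-Theories. *Journal of Philosophical Logic* 4, 253–267.

Kelly, K. T. (1988). *Theory Discovery and the Hypothesis Language*. Report CMU-PHIL-7, Carnegie Mellon University. Also in *Proceedings of the Fifth International Conference on Machine Learning*, 325–338.

Kelly, K. T. (1996). *The Logic of Reliable Inquiry*. New York: Oxford University Press.

Kelly, K. T. and Glymour, C. (1989). Convergence to the Truth and Nothing but the Truth. *Philosophy of Science* 56, 185–220.

Martin, E. and Sharma, A. (2005). On a Syntactic Characterization of Classification with a Mind Change Bound. In *Proceedings of COLT 2005*.

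Osherson, D., Stob, M. and Weinstein, S. (1991). A Universal Inductive Inference Machine. *Journal of Symbolic Logic* 56, 661–672.

Osherson, D. and Weinstein, S. (1986). Identification in the Limit of First Order Structures. *Journal of Philosophical Logic* 15, 55–81.

Putnam, H. (1965). Trial and Error Predicates and the Solution to a Problem of Mostowski. *Journal of Symbolic Logic* 30, 49–57.

Wiehagen, R. and Zeugmann, T. (1995). Learning and Consistency. In *Algorithmic Learning for Knowledge-Based Systems*, Lecture Notes in Artificial Intelligence 961, 1–24. Berlin: Springer.
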